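# LOT SIZING WITH INVENTORY BOUNDS AND FIXED COSTS: SHORT PROOFS BY INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk and Küçükyavuz (2005) give a linear programming formulation of lot sizing with inventory bounds and fixed costs when the costs have the Wagner-Whitin nonspeculative property. We give a short, self-contained proof of their theorem. The fixed-charge variables are drawn as intervals on a line and rounded by a single random shift. No extended formulation, total unimodularity, or projection is used. A second interval argument shows that their four classes of capacitated inequalities are valid, under their normalization of the inventory bounds. It also simplifies the coefficients, which we use in short proofs of their two separation theorems.

**Key words:** Lot sizing, Wagner-Whitin costs, randomized rounding, valid inequalities, separation.

## 1. INTRODUCTION

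In lot sizing with bounded inventory, known demands over $n$ periods must be met at least cost from orders and from a stock of limited size. Ordering and holding stock each incur a linear cost and a fixed cost. Atamtürk and Küçükyavuz (2005), cited below as AK, show that if ordering early never saves variable cost, then the problem is a linear program with $O(n^2)$ constraints in the original variables. This is their Theorem 11. We take it as their main theorem, since it gives an exact formulation, and our aim is to prove it more simply.

**Motivation.** The proof in AK has four stages. An exchange argument restricts attention to inventory-minimal solutions. These solutions are modeled with $O(n^2)$ auxiliary variables. Integrality of that model is deduced from a total unimodularity result of Pochet and Wolsey (1994). Finally, the auxiliary variables are projected out.

We replace all four stages by one construction, which turns any fractional solution into a feasible plan of no greater expected cost. It needs only the probability that a random translate of $\mathbb Z$ meets a given interval.

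The other two theorems of AK, Theorems 4 and 7, concern the separation of their capacitated inequalities. We reprove these as well. For the validity of the inequalities, one comparison of lengths replaces their Propositions 1, 2, 5 and 6, including a six-case analysis. We do not revisit their facet conditions.

**Relevant literature.** For nonspeculative costs, Pochet and Wolsey (1994) treat inventory bounds without inventory fixed costs, and Van Vyve and Ortega (2004) treat inventory fixed costs without bounds. For the model with neither feature, Pereira and Wolsey (2001) prove integrality by characterizing the bounded faces of maximal dimension. They also decompose any point into extreme points and rays. Di Summa and Wolsey (2010) use mixing sets to study a discrete lot-sizing model with a variable upper bound on the initial stock. Atamtürk et al. (2017) derive related inequalities for capacitated paths from submodularity.

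The rounding device we use is the systematic sampling of Madow (1949). Levi et al. (2008) apply it to fractional order variables in an approximation algorithm. Bertsimas et al. (1999) prove integrality results by dependent rounding, including one for uncapacitated lot sizing. Representing variables by sets of the corresponding measure is the method of Zuckerberg (2016). Bärmann and Schneider (2021) apply that method to interval matrices and to an extended formulation of uncapacitated lot sizing.

Our contribution to the rounding argument consists of two observations. One shift rounds the order and inventory fixed-charge variables together, and the expected stock of the rounded plan is exactly the lower bound imposed by the linear program.

**Outline.** Section 2 states the model. Section 3 contains the whole proof of the main theorem. Section 4, which is independent of Section 3, covers the capacitated inequalities and their separation. Section 5 closes the paper.

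## 2. LOT-SIZING PROBLEM WITH BOUNDED INVENTORY

Period $t$ has demand $d_t$, order quantity $y_t$, closing inventory $i_t$, and inventory bound $u_t$. The binary variables $x_t$ and $z_t$ carry the fixed costs of ordering and of holding stock. We call a period with $x_t=1$ a *setup*. Problem LSBI is to minimize $py+fx+hi+gz$ over $x\in\{0,1\}^n$, $z\in\{0,1\}^{n+1}$ and real $y,i$ subject to

$$i_{t-1}+y_t=d_t+i_t,\qquad t\in[1,n],\tag{1}$$

$$0\le i_t\le u_tz_t,\qquad t\in[0,n],\tag{2}$$

$$0\le y_t\le (d_t+u_t)x_t,\qquad t\in[1,n].\tag{3}$$

The initial inventory $i_0$ is a variable, and the costs may have either sign.

**Assumptions.**

- **(A1)** All $d_t$ and $u_t$ are finite and nonnegative.
- **(A2)** $u_{t-1}\le d_t+u_t$ for $t\in[1,n]$.

Both are assumed in AK. We use (A1) throughout. It makes the feasible set nonempty and compact, so LSBI has an optimal solution. We use (A2) only in Section 4. It can always be arranged by tightening the bounds, since $i_{t-1}\le d_t+i_t$.

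**Notation.** We write $[k,\ell]$ for the set of integers from $k$ to $\ell$, and $[a,b)$ for a half-open interval of real numbers. Let $a^+=\max\{a,0\}$ and $d_{k\ell}=\sum_{t=k}^{\ell}d_t$. We abbreviate $x_1+\dots+x_t$ as $X_t$. Empty sums are zero.

## 3. WAGNER-WHITIN NONSPECULATIVE COSTS

Set $p_0=p_{n+1}=0$. The costs are *nonspeculative* if
$$h'_t:=p_t+h_t-p_{t+1}\ge 0\qquad\text{for all }t\in[0,n].$$
For $t\in[0,n-1]$ let
$$\ell_t=\min\{k\in[t+1,n]: d_{t+1,k}>u_t\},\qquad b_t=\min\{k\in[t+1,n]: d_{t+1,k}>0\}.$$
Let LP denote the problem of minimizing $py+fx+hi+gz$ subject to (1) and

$$\sum_{j=t+1}^{k}(y_j-d_{jk}x_j)\le i_k,\qquad 0\le t<k\le n,\tag{4}$$

$$x_{t+1}+\dots+x_{\ell_t}\ge1,\qquad t\in[0,n-1],\tag{5}$$

$$z_t+x_{t+1}+\dots+x_{b_t}\ge1,\qquad t\in[0,n-1],\tag{6}$$

$$0\le x\le 1,\qquad 0\le z\le 1,\qquad i_n\ge0,\qquad y\ge 0.\tag{7}$$

A constraint in (5) or (6) is omitted when $\ell_t$ or $b_t$ does not exist. This is the system (29)–(35) of AK, with the bound $i_n\ge0$ made explicit (see Remark 2).

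**Theorem 1** (AK, Theorem 11). *LP is a relaxation of LSBI. If the costs are nonspeculative, the two problems have the same optimal value.*

*Proof.* We first restate the constraints in terms of
$$\sigma_t(x)=\sum_{m=t+1}^{n}d_m\,(1-X_m+X_t)^+,\qquad t\in[0,n].$$
By (1), $\sum_{j=t+1}^k y_j=d_{t+1,k}+i_k-i_t$. Hence (4) reads $i_t\ge\sum_{m=t+1}^{k}d_m(1-X_m+X_t)$. For $0\le x\le1$ the factors $1-X_m+X_t$ are nonincreasing in $m$, and the first is nonnegative. So the largest right-hand side over $k$ is $\sigma_t(x)$. Thus (4) and $i_n\ge0$ together say that
$$i_t\ge\sigma_t(x),\qquad t\in[0,n].\tag{8}$$

If $x$ is binary, then $\sigma_t(x)$ is the total demand of the periods strictly between $t$ and the next setup, or of all later periods if no setup follows. So for binary $x$ and $z$, constraint (5) says that $\sigma_t(x)\le u_t$, and (6) says that $\sigma_t(x)>0$ forces $z_t=1$. Each statement is automatic when its constraint is omitted. For binary $x$ and $z$, therefore, (5)–(6) are equivalent to
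$$\sigma_t(x)\le u_tz_t,\qquad t\in[0,n].\tag{9}$$
In a feasible solution of LSBI the stock must last until the next setup, so $\sigma_t(x)\le i_t\le u_tz_t$. Hence LP is a relaxation.

*Rounding.* Now let $(y,x,i,z)$ be feasible for LP. Represent $x_t$ and $z_t$ by the intervals
$$A_t=[X_t-x_t,\;X_t),\qquad B_t=[X_t-z_t,\;X_t).$$
For every $t$, the intervals $B_t,A_{t+1},A_{t+2},\dots,A_n$ lie end to end. Draw $\theta$ uniformly from $[0,1)$, and say that an interval is *hit* if it meets $\theta+\mathbb Z$. A half-open interval of length $\lambda$ is missed with probability $(1-\lambda)^+$, and is never missed if $\lambda\ge1$. Define
$$\hat x_t=\mathbf 1\{A_t\text{ is hit}\},\qquad \hat z_t=\mathbf 1\{B_t\text{ is hit}\},\qquad \hat\imath_t=\sigma_t(\hat x),\qquad \hat y_t=(d_t+\hat\imath_t)\,\hat x_t .$$

*Feasibility.* The intervals of the variables in any one constraint (5) or (6) join into an interval of length at least one, so one of them is hit. Thus $(\hat x,\hat z)$ satisfies (5)–(6), and (9) gives (2). Then (3) follows from the definition of $\hat y$. Finally, (1) holds because $\sigma_{t-1}(\hat x)=(1-\hat x_t)(d_t+\sigma_t(\hat x))$. So the rounded point is feasible for LSBI for every $\theta$.

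*Cost.* We have $\mathbb E\hat x=x$ and $\mathbb E\hat z=z$. For $m>t$, demand $d_m$ is counted in $\hat\imath_t$ exactly when $A_{t+1}\cup\dots\cup A_m=[X_t,X_m)$ is missed. Therefore, by (8),
$$\mathbb E\,\hat\imath_t=\sum_{m=t+1}^n d_m(1-X_m+X_t)^+=\sigma_t(x)\le i_t .$$
Under (1) the objective equals $pd+fx+gz+h'i$. Since $h'\ge0$, the expected cost of the rounded point is at most the cost of $(y,x,i,z)$. Hence some $\theta$ gives a feasible solution of LSBI that costs no more than $(y,x,i,z)$. $\square$

**Example 1.** Let $n=3$, with all demands and bounds equal to 1. The point with $x=(\frac12,\frac12,\frac12)$, $i=z=(\frac12,\frac12,\frac12,0)$ and $y=(1,1,\frac12)$ is feasible for LP. For $\theta<\frac12$ the rounding gives $\hat x=(1,0,1)$ and $\hat\imath=\hat z=(0,1,0,0)$. For $\theta\ge\frac12$ it gives $\hat x=(0,1,0)$ and $\hat\imath=\hat z=(1,0,1,0)$. The fractional point is the average of these two plans. $\square$

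The construction also gives the extreme point form of the theorem. Let $W$ be the polyhedron defined by the constraints of LP other than $y\ge0$.

**Corollary 2.** *Every extreme point of $W$ is feasible for LSBI. If the costs are nonspeculative, LP has an optimal extreme point that is an optimal solution of LSBI.*

*Proof.* The rounding did not use $y\ge0$, so it applies to every $w\in W$. Eliminate $y$ by (1). Then $w=\mathbb E\hat w+v$, where $v\ge0$ is supported on the inventory coordinates. By (8), increasing these coordinates preserves membership in $W$. So $w$ is the midpoint of the points $\mathbb E\hat w$ and $\mathbb E\hat w+2v$ of $W$. If $w$ is extreme, then $v=0$. In that case $w$ is a convex combination of its finitely many roundings, so it equals one of them.

The polyhedron $W$ contains no line, and a nonspeculative objective is bounded below on it. The minimum is therefore attained at an extreme point. This point is feasible for LSBI, so it lies in the feasible set of LP. As that set is contained in $W$, the point is extreme and optimal there too. $\square$

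**Remark 1.** If the costs are nonspeculative and the given point is optimal for LP, then every $\theta$ gives an optimal plan. Indeed, no rounding costs less than the optimum, and the mean cost is at most the optimum. Each rounding occurs with positive probability because the intervals are half-open. Taking $\theta=0$ gives
$$\hat x_t=\lceil X_t\rceil-\lceil X_{t-1}\rceil,\qquad \hat z_t=\lceil X_t\rceil-\lceil X_t-z_t\rceil .$$

**Remark 2.** The bound $i_n\ge0$ appears in constraint (28) of AK but is not repeated in their list (29)–(35). It cannot be dropped. Take $n=1$ and $d_1=u_0=u_1=h_1=1$, with all other costs zero. The point $x_1=1$, $y_1=i_0=0$, $i_1=-1$, $z=0$ satisfies the remaining constraints and costs $-1$, whereas LSBI has optimal value $0$.

## 4. GENERAL COSTS

In this section the costs are arbitrary, and (A1) and (A2) both hold.

### 4.1. Capacitated inequalities

Fix $1\le k\le\ell\le n$, $S\subseteq[k,\ell]$ and $T\subseteq[k-1,\ell]$. For $t\in T$ let
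$$e(t)=\min\big(\{\ell\}\cup\{j\in T:j>t\}\cup\{j-1: j\in S,\ j>t\}\big),$$
and call $[t+1,e(t)]$ the *run* of $t$. A run may be empty. The runs are pairwise disjoint and do not meet $S$. Put
$$\bar d_t=\min\{d_{kt},u_{k-1}\},\qquad \gamma_t=\bar d_{e(t)}-\bar d_t,\qquad a_t=d_{kt}+u_t-u_{k-1}.$$
By (A2), $a_t\ge0$. Consider the inequality
$$i_{k-1}+\sum_{t\in S}y_t+\sum_{t\in T}\gamma_t(1-z_t)\le u_{k-1}+\sum_{t\in S}a_tx_t\tag{10}$$
and, when $u_{k-1}\le d_{k\ell}$, the inequality
$$i_{k-1}+\sum_{t\in S}y_t+\sum_{t\in T}\gamma_t(1-z_t)\le u_{k-1}+\sum_{t\in S}\min\{a_t,\ d_{k\ell}-u_{k-1},\ d_{t\ell}\}\,x_t+i_\ell .\tag{11}$$

**Remark 3.** Inequalities (10) and (11) are (19) and (9) of AK. For $T=\emptyset$ they are (5) and (3) of AK. To compare the coefficients, note that AK's proofs and algorithms take $d_{kt}\le u_{k-1}$ for all $t\in T$. For such $T$, we have $\gamma_t=u_{k-1}-d_{kt}$ if $d_{k,e(t)}>u_{k-1}$, which can occur only for the last element of $T$. Otherwise $\gamma_t=d_{t+1,e(t)}$, where $e(t)$ is either the next element of $T$ or the period before the next element of $S\cup\{\ell+1\}$. These are the three cases in AK's definition of $\gamma$. Our wider range for $T$ adds no inequalities, because an element with $d_{kt}>u_{k-1}$ has $\gamma_t=0$ and its removal changes no other coefficient.

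**Proposition 3** (AK, Propositions 1, 2, 5 and 6). *Under (A1) and (A2), every feasible solution of LSBI satisfies (10), and satisfies (11) whenever $u_{k-1}\le d_{k\ell}$.*

*Proof.* We place the units of the item on a line in first-in, first-out order. For $t\in[k-1,\ell]$ let
$$Y_t=i_{k-1}+y_k+\dots+y_t=d_{kt}+i_t .$$
The opening stock occupies $I=[0,Y_{k-1})$, and the order of period $t\in[k,\ell]$ occupies $J_t=[Y_{t-1},Y_t)$. For $t\in T$ with $z_t=0$ let $G_t=[\bar d_t,\bar d_{e(t)})$.

If $G_t$ is nonempty, then $\bar d_t<u_{k-1}$, so $\bar d_t=d_{kt}=Y_t$ because $i_t=0$. Also $\bar d_{e(t)}\le Y_{e(t)}$. Hence $G_t$ is covered by the intervals $J_j$ with $j$ in the run of $t$. It follows that $I$, the $G_t$, and the $J_t$ with $t\in S$ are pairwise disjoint. The left-hand side of (10) and (11) is the length of their union $U$, which lies in $[0,Y_\ell)$.

The part of $U$ below $u_{k-1}$ has length at most $u_{k-1}$, and it contains $I$ and every $G_t$. The rest of $U$ is covered by the $J_t$ with $t\in S$ and $x_t=1$. Moreover,
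$$J_t\subseteq[d_{k,t-1},\ d_{kt}+u_t).$$
So each $J_t$ has length at most $a_t$ above $u_{k-1}$, which proves (10).

For (11), cut the line at $d_{k\ell}$ as well. Between $u_{k-1}$ and $d_{k\ell}$, each $J_t$ has length at most $\min\{a_t,\,d_{k\ell}-u_{k-1},\,d_{t\ell}\}$. Above $d_{k\ell}$, the whole of $U$ has length at most $Y_\ell-d_{k\ell}=i_\ell$. $\square$

### 4.2. Separation

Given a point $(y,x,i,z)$, we look for a most violated inequality in each class. Running times count arithmetic operations and comparisons. We begin with the case $T=\emptyset$, together with the $(\ell,S)$ inequalities of Barany et al. (1984):
$$\sum_{t\in S}y_t\le\sum_{t\in S}d_{t\ell}x_t+i_\ell,\qquad \ell\in[1,n],\ S\subseteq[1,\ell].\tag{12}$$

**Theorem 4** (AK, Theorem 4). *Under (A1) and (A2), inequalities (11) with $T=\emptyset$ can be separated in $O(n^2\log n)$ time. Inequalities (10) with $T=\emptyset$, and inequalities (12), can be separated in $O(n\log n)$ time.*

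*Proof.* Let $\xi_1\le\dots\le\xi_n$, and let $\varphi_1,\dots,\varphi_n$ be piecewise linear functions with at most three pieces each. All the sums $\sum_{t\le m}\varphi_t(\xi_m)$, $m\in[1,n]$, can be computed in $O(n\log n)$ time by the following sweep. For each piece $\alpha+\beta\xi$ of each $\varphi_t$, find by binary search the range of indices $m\ge t$ to which it applies. Record $(\alpha,\beta)$ at the start of that range and $(-\alpha,-\beta)$ just after its end. Prefix sums of the records give the total intercept and slope at each $m$. Sums over $t\ge m$ are computed in the same way.

For fixed $k$ and $\ell$, a best $S$ consists of the periods that contribute positively to the violation. Their total contribution is a sum of the above form:

- For (12), sweep over $\ell$ with $\xi_\ell=d_{1\ell}$ and $\varphi_t(\xi)=\big(y_t-(\xi-d_{1,t-1})x_t\big)^+$, summing over $t\le\ell$.
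- For (10), we may take $\ell=n$. Sweep over $k$ with $\xi_k=d_{1,k-1}+u_{k-1}$, which is nondecreasing by (A2). Use $\varphi_t(\xi)=\big(y_t-(d_{1t}+u_t-\xi)x_t\big)^+$, summing over $t\ge k$.
- For (11), sweep over $\ell$ once for each $k$, with $\xi_\ell=d_{k\ell}$. Use $\varphi_t(\xi)=\big(y_t-\min\{a_t,\ \xi-\max\{u_{k-1},d_{k,t-1}\}\}\,x_t\big)^+$, summing over $t\in[k,\ell]$. Keep only those $\ell$ with $d_{k\ell}\ge u_{k-1}$.

The remaining terms of each violation take constant time to evaluate. Once the best indices are known, $S$ is recovered in $O(n)$ time. $\square$

For general $T$ we follow AK in solving a longest path problem. Since $\gamma_t$ is now a single difference, their network reduces to one recursion.

**Theorem 5** (AK, Theorem 7). *Under (A1) and (A2), for a point satisfying the bounds $z\le1$, inequalities (11) can be separated in $O(n^4)$ time and inequalities (10) in $O(n^3)$ time.*

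*Proof.* Fix $k$ and $\ell$, and let $c_j$ be the coefficient that $x_j$ receives when $j\in S$. Give a *singleton* $\{j\}$ the weight $y_j-c_jx_j$, and give a *run* $[t+1,j]$ the weight $(1-z_t)(\bar d_j-\bar d_t)\ge0$. Up to a constant, the violation for $(S,T)$ is the total weight of the singletons of $S$ and the runs of $T$.

These pieces are disjoint. Any period of $[k,\ell]$ that they leave uncovered can be added as a one-period run without lowering the weight. Conversely, every partition of $[k,\ell]$ into singletons and nonempty runs arises from a pair $(S,T)$: take the singletons for $S$ and the periods just before the runs for $T$.

It therefore suffices to find a partition of maximum weight. Distinguishing its last piece shows that this weight is $F_\ell$, where $F_{k-1}=0$ and
$$F_j=\max\Big\{F_{j-1}+y_j-c_jx_j,\ \ \max_{t\in[k-1,j-1]}\big(F_t+(1-z_t)(\bar d_j-\bar d_t)\big)\Big\}.\tag{13}$$
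The recursion takes $O(n^2)$ time, and backtracking gives $S$ and $T$. For (11) we run it for each of the $O(n^2)$ admissible pairs $(k,\ell)$. For (10) the coefficients $c_j$ do not depend on $\ell$, so one pass for each $k$ gives every $F_\ell$. $\square$

**Remark 4.** A standard envelope argument, in the spirit of Wagelmans et al. (1992), lowers these bounds to $O(n^3)$ and $O(n^2)$. The inner maximum in (13) is the value at $\bar d_j$ of the upper envelope of the lines $L_t(\xi)=F_t+(1-z_t)(\xi-\bar d_t)$, $t<j$. Keep the pieces of this envelope on $[\bar d_j,\infty)$ in a stack, with the leftmost on top.

Since $\bar d_j$ is nondecreasing, advancing $j$ discards pieces only from the top. The new line $L_j$ has value $F_j$ at $\bar d_j$, which is at least the value of the envelope there. By convexity, the set where $L_j$ is at least the envelope is an initial segment of $[\bar d_j,\infty)$. Inserting $L_j$ therefore pops some pieces, shortens at most one, and pushes at most one. Each line is pushed at most once, so (13) takes $O(n)$ time in total.

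## 5. CONCLUDING REMARKS

The proof of Theorem 1 shows why the known formulations for inventory bounds and for inventory fixed costs can be intersected without losing exactness. Each constraint that they add asks an interval to have length at least one, and a single shifted copy of $\mathbb Z$ meets all such intervals at once. The nonspeculative property enters only in the last step, where it ensures that lowering the inventory does not raise the cost. For general costs, Section 4 establishes validity and separation only, and makes no claim that the inequalities describe the convex hull.

## REFERENCES

Atamtürk, A. and Küçükyavuz, S. (2005). Lot sizing with inventory bounds and fixed costs: Polyhedral study and computation. *Operations Research*, 53(4):711–730. Statement and equation numbers refer to the revision of September 2004.

Atamtürk, A., Tezel, B., and Küçükyavuz, S. (2017). Path cover and path pack inequalities for the capacitated fixed-charge network flow problem. arXiv:1705.05920.

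Barany, I., Van Roy, T., and Wolsey, L. A. (1984). Uncapacitated lot-sizing: The convex hull of solutions. *Mathematical Programming Study*, 22:32–43.

Bärmann, A. and Schneider, O. (2021). Set characterizations and convex extensions for geometric convex-hull proofs. arXiv:2101.09267, with online supplement.

Bertsimas, D., Teo, C., and Vohra, R. (1999). On dependent randomized rounding algorithms. *Operations Research Letters*, 24:105–114.

Di Summa, M. and Wolsey, L. A. (2010). Lot-sizing with stock upper bounds and fixed charges. *SIAM Journal on Discrete Mathematics*, 24(3):853–875.

Levi, R., Roundy, R., Shmoys, D., and Sviridenko, M. (2008). A constant approximation algorithm for the one-warehouse multiretailer problem. *Management Science*, 54(4):763–776.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354.

Pereira, O. and Wolsey, L. A. (2001). On the Wagner-Whitin lot-sizing polyhedron. *Mathematics of Operations Research*, 26(3):591–600.

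Pochet, Y. and Wolsey, L. A. (1994). Polyhedra for lot-sizing with Wagner-Whitin costs. *Mathematical Programming*, 67:297–323.

Van Vyve, M. and Ortega, F. (2004). Lot-sizing with fixed charges on stocks: The convex hull. *Discrete Optimization*, 1:189–203.

Wagelmans, A., van Hoesel, S., and Kolen, A. (1992). Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner-Whitin case. *Operations Research*, 40:S145–S156.

Zuckerberg, M. (2016). Geometric proofs for convex hull defining formulations. *Operations Research Letters*, 44(5):625–629.
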